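\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Learn}{\mathsf{Lrn}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\SRA}{\mathsf{SRA}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Res}{\mathsf{Rescale}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

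\title{On Nearly Optimal Proper Learning of Halfspaces\\ Under Targeted Data Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an adversary sees the test point and may replace an $\eta$ fraction of the training set. Hanneke, Karbasi, Mahmoody, Mehalel and Moran (2022) showed that halfspaces in dimension $d$ can then be learned with error $\Theta(d\eta)$, using a majority vote. For a deterministic learner that must output a single halfspace they obtained $O(d^3\eta)$, and asked for the correct dependence on $d$.

We show that the exponent of $d$ is one, provided that few test points lie extremely close to the target hyperplane. For every $\gamma$ we give a deterministic proper learner whose error, on every realizable distribution, is at most the probability of a margin below $\gamma$ plus $d\eta\cdot(d/\gamma)^{o(1)}$, up to factors polylogarithmic in $1/\eta$. For inverse-polynomial margins and budgets this is $d^{1+o(1)}\eta$, while even improper learners incur $\Omega(d\eta)$. A nearly optimal rate also follows for every marginal distribution and almost all target halfspaces. The worst case over arbitrarily small margins remains open.

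The learner replaces voting by averaging the weight vectors of a differentially private procedure. Two ideas control the magnitude of the errors that enter the average: a rescaling method arranged as a tree of independent runs, and a form of objective perturbation that couples logarithmically many copies of the unknown vector and needs no useful bound on the curvature of the loss.
\end{abstract}

\section{Introduction}

A linear classifier is cheap to store, cheap to evaluate and easy to inspect. In the classical setting these advantages come for free: on separable data, a single well-chosen halfspace generalizes as well as any other predictor, up to a constant factor. This paper asks whether that remains true when part of the training set is controlled by an adversary.

The adversary we consider cares about one prediction. Think of a sender who wants a particular message to pass a spam filter, and who can plant examples in the data from which the filter is trained. A filter can have excellent accuracy after every such attack and still be defenseless, because a different attack may succeed for each message. The relevant quantity is the fraction of test points for which \emph{some} attack succeeds.

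\textbf{Proper learning under instance-targeted poisoning.}
In the model of \citet{GKM}, the adversary sees the training sample and the test example, and replaces up to an $\eta$ fraction of the sample. \citet{HKMMM} proved that the optimal error in the realizable setting is $\Theta(d\eta)$ for every non-trivial class of VC dimension $d$. Their learner splits the sample into blocks, trains on each block and takes a majority vote, so it is improper.

For halfspaces they also gave a proper learner, with error $O(d^3\eta)$. It uses the fact that some halfspace agrees with a vote of halfspaces wherever all but a $1/d$ fraction of the voters agree. Insisting on such a majority loses a factor of $d$ twice: the blocks must be $d$ times smaller, and a point is given up as soon as a $1/d$ fraction of the blocks err on it. They left the correct dependence on $d$ as an open problem. The gap matters: the proper bound is vacuous at $\eta=d^{-3}$, whereas voting tolerates $\eta$ of order $1/d$.

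\subsection{Our Results}

\textbf{A nearly linear rate.}
Let $\lambda=\ln(d/(\gamma\eta))$. We construct a deterministic proper learner whose adversarial risk, on every realizable distribution, is at most
\[
\Pr[\text{the test example has margin below }\gamma]\;+\;d\eta\cdot\lambda^{O(1)}\exp\Bigl(O\bigl(\sqrt{\ln(d/\gamma)\ln\lambda}\bigr)\Bigr)
\]
(Theorem~\ref{thm:main}). The overhead grows more slowly than every power of $d/\gamma$. One may therefore take $\gamma=d^{-100}$, or even $\gamma=\exp(-\ln^{1.9}d)$, at a cost of $d^{o(1)}$ when $\eta$ is inverse-polynomial. The training examples need no margin, and the adversary's examples are arbitrary.

\textbf{Tightness and consequences.}
The lower bound $\Omega(d\eta)$ already holds at margin $1/(3\sqrt d)$, and it holds for improper learners. So at any smaller inverse-polynomial margin the optimal proper rate is $d^{1+o(1)}\eta$, and properness costs no power of the dimension. The upper bound covers every distribution on the Boolean cube when the target has polynomially bounded integer weights. It also gives risk $d\eta\cdot(d/\eta)^{o(1)}$ for \emph{every} marginal distribution and all but an $\eta$ fraction of the targets (Corollary~\ref{cor:main}).

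\textbf{What is not proved.}
We do not remove the margin term. Hence we do not settle the question of \citet{HKMMM} for distributions that put much of their mass, say, exponentially close to the target hyperplane. We also make no claim about running time.

\subsection{Relation to Privacy and Stability}

\textbf{Averaging in place of voting.}
Encode an example as a unit vector $a$, so that a weight vector $w$ classifies it correctly whenever $\ip wa>0$. Suppose $w$ is produced by a randomized procedure that is differentially private at the scale of the adversary's budget. Poisoning then changes each of $\E\ip wa_+$ and $\E\ip wa_-$ by at most a factor of two, up to a negligible term. If the first is much larger than the second, the single vector $\E w$ is correct on $a$ under every attack.

A small probability of error does not give this. If $\ip wa$ equals $1$ with probability $1-1/d$ and $-d$ otherwise, its mean is negative. We must control the \emph{magnitude} of the errors, relative to a scale that varies from point to point and is not known in advance.

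\textbf{A tree of rescalings.}
Our procedure assigns a scale $\tau(a)$ to every point. It repeatedly minimizes a hinge loss that asks for $\ip wa\ge\tau(a)$. The violations of each solution, measured in units of $\tau$, have a small sum. The points that miss the requested margin carry a dual certificate, which allows us to shrink their scales. For a point of margin $\gamma$ the shrinking cannot go on for long, so the point eventually receives a positive contribution.

The scales are random, and a violation in a rare run with an unusually large scale could dominate the average. We therefore build each level from logarithmically many \emph{independent} runs of the previous level, and keep the finest scale among them. With overwhelming probability the scale is then below a deterministic quantity that is paid for by earlier positive contributions. The subpolynomial overhead comes from balancing the size of this tree against the amount of shrinking per level.

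\textbf{Objective perturbation with coupled copies.}
The hinge loss has to be minimized privately, in a geometry that depends on the data and is never released. Objective perturbation \citep{CMS,KST} is well suited to this, as it needs very few Gaussian samples from that geometry. However, it requires a smooth loss: with a hinge, the minimizer can stick to the kink of an adversarial example. Simply smoothing the hinge costs accuracy \citep{BST}.

We instead optimize over logarithmically many copies of the weight vector. The copies receive independent noise and are coupled by a hinge-like loss whose Hessian may be huge, but is always well conditioned. Sticking to a kink then requires a coincidence in all the copies at once, and a change of variables shows that this is very unlikely (Lemma~\ref{lem:jacobian}).

\subsection{Related Work}

The closest work is that of \citet{HKMMM}, whose cubic bound is, to our knowledge, the best published distribution-free bound for deterministic proper learning of halfspaces in this model. It combines partitioning and voting \citep{LF,GKM} with the projection technique of \citet{KLMY} and \citet{BHMZ}. \citet{CKMW} determined the optimal agnostic excess error, $\widetilde\Theta(\sqrt{d\eta})$. Their learner is proper but randomized, and their transformation to public randomness thresholds the prediction probabilities, which does not preserve properness. \citet{BBHS} study predictions that are certifiably correct under targeted poisoning, and \citet{RWRK} certify smoothed linear models against label flipping. Stability arguments for norm-regularized linear classifiers \citep{BE} give bounds that grow polynomially in $1/\gamma$.

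Differential privacy \citep{DMNS} is a known defense against poisoning \citep{MZH}, and private and stable \emph{prediction} were studied by \citet{DwF} and \citet{DaF}. Obtaining a deterministic certificate from the expected output of a private mechanism goes back to \citet{LAGHJ}, who treat test-time attacks. Those expectations are taken over predictions or scores. We take them over weight vectors, which keeps the learner proper and is the reason magnitudes matter.

Our procedure borrows several tools. Rescaling methods for linear feasibility \citep{DV} have private versions \citep{KMMST,ENNV}, which bound the number of violated constraints. Bounding the cost of objective perturbation by a Gaussian width is due to \citet{TTZ}. That a few samples from a Gaussian with data-dependent covariance can be private appears in \citet{BBDS} and \citet{BGSUZ}. Estimating leverage scores by random projections is due to \citet{SS}.

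\section{Preliminaries}

\textbf{Halfspaces and margins.}
Fix $d\ge2$. We work with halfspaces over $\R^{d-1}$, a class of VC dimension $d$. A vector $w\in\R^d$ defines $h_w(x)=1[\ip w{(x,1)}\ge0]$. A learner is a deterministic map from samples to classifiers, and it is \emph{proper} if it always outputs some $h_w$. We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices), $\Sph$ for the unit sphere of $\R^d$, and $t_\pm=\max\{\pm t,0\}$. An example $(x,y)\in\R^{d-1}\times\{0,1\}$ is encoded as
\[
a(x,y)=(2y-1)\frac{(x,1)}{|(x,1)|}\in\Sph .
\]
Thus $\ip w{a(x,y)}>0$ implies $h_w(x)=y$.

\begin{definition}[Margin profile]
A \emph{separator} of a distribution $D$ over examples is a vector $w^\star\in\Sph$ with $\ip{w^\star}{a(x,y)}\ge0$ almost surely. We let
\[
\mar_D(\gamma)=\inf_{w^\star}\Pr_{(x,y)\sim D}\bigl[\ip{w^\star}{a(x,y)}<\gamma\bigr],
\]
where the infimum is over separators. We say that $D$ \emph{has margin $\gamma$} if $\mar_D(\gamma)=0$.
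\end{definition}

A distribution is \emph{realizable} if halfspaces achieve arbitrarily small error on it. Every realizable distribution has a separator, by compactness of $\Sph$.

\begin{definition}[$\eta$-adversarial risk]
For a sample $S$ of size $n$, let $B_\eta(S)$ be the set of samples of size $n$ that differ from $S$ in at most $\eta n$ positions. Then
\[
\eps_n^{\Adv}(\Learn\mid D,\eta)=\Pr_{S\sim D^n,\,(x,y)\sim D}\bigl[\exists S'\in B_\eta(S):\Learn(S')(x)\ne y\bigr].
\]
\end{definition}

\textbf{Data measures and weights.}
A \emph{data measure} is a nonnegative, finitely supported measure $m$ on $\Sph$ of total mass at most $1/\eta$. We write $\|m-m'\|=\sum_a|m(\{a\})-m'(\{a\})|$. A \emph{weight} is a bounded nonnegative measurable function on all of $\Sph$. Given $m$ and a weight $\omega$, put
\[
H_\omega=\Id+\int\omega(a)\,aa^\top dm(a),\qquad \rho_\omega(a)=\sqrt{a^\top H_\omega^{-1}a}.
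\]
Note that $\rho_\omega\le1$, and that $\rho_\omega$ can only decrease when $\omega$ increases. The variable of integration is always $a$. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

\textbf{Constants.}
The constants in $O(\cdot)$ are absolute. We have made no attempt to reduce them, or the powers of the logarithms.

\section{Proper Learning in the Realizable Setting}

\begin{theorem}[Proper learning -- positive result]\label{thm:main}
There is a constant $c$ such that the following holds. Let $d\ge2$, let $\eta,\gamma\in(0,1/2]$, and put $\lambda=\ln(d/(\gamma\eta))$. There is a deterministic proper learner $\SRA$ for halfspaces over $\R^{d-1}$ such that
\[
\eps_n^{\Adv}(\SRA\mid D,\eta)\le\mar_D(\gamma)+d\eta\cdot\lambda^c\exp\Bigl(c\sqrt{\ln(d/\gamma)\ln\lambda}\Bigr)
\]
for every realizable distribution $D$ and every $n\ge1/\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The complementary bound is the construction of \citet{HKMMM}, placed on a set with a large margin.

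\begin{proposition}[Impossibility result]\label{prop:lower}
Let $d\ge2$, $\eta\in(0,1/2]$ and $n\ge1/\eta$. For every learner, proper or not, there is a realizable distribution with margin $1/(3\sqrt d)$ on which its $\eta$-adversarial risk is at least $\min\{d\eta,1\}/16$.
\end{proposition}

\begin{corollary}\label{cor:main}
Fix a constant $k\ge1$, and let $n\ge1/\eta$.
\begin{enumerate}
\item If $d^{-k}\le\gamma\le1/(3\sqrt d)$ and $d^{-k}\le\eta\le1/d$, then the optimal worst-case risk of a deterministic proper learner, over distributions with margin $\gamma$, is $d^{1+o(1)}\eta$.
\item If $d^{-k}\le\eta\le 1/2$, a deterministic proper learner has risk at most $d^{1+o(1)}\eta$ for every marginal on $\{0,1\}^{d-1}$ and every target with integer coefficients of magnitude at most $d^k$.
\item For all $d$ and $\eta\le 1/2$ there is a deterministic proper learner with the following property. For every marginal on $\R^{d-1}$, and all but an $\eta$ fraction of the vectors $w^\star\in\Sph$, its risk on the target $h_{w^\star}$ is at most $d\eta\cdot(d/\eta)^{o(1)}$.
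\end{enumerate}
\end{corollary}

Here $o(1)$ refers to $d\to\infty$ in the first two items and to $d/\eta\to\infty$ in the third. Both statements are proved in Appendix~\ref{app:rest}.

\subsection{The Learner}

The learner, \textsc{Stable Rescale and Average}, is described in Figure~\ref{fig:alg}. Let $c_0$ be a sufficiently large absolute constant, and set
\begin{gather*}
L=\lceil c_0\lambda\rceil,\qquad J=\Bigl\lceil\sqrt{\ln(d/\gamma)/\ln L}\Bigr\rceil,\qquad R=\lceil\log_2(1/\eta)\rceil,\qquad C=L^5(d/\gamma)^{1/J},\\
\mu=(32C)^{-2},\qquad Q=L^{J+1},\qquad A=QL^6,\qquad \theta=\frac{\mu}{AQ^2L^{20}},\qquad\delta=e^{-L/4}.
\end{gather*}
The tree has $J$ levels and branching $L$. Each node performs $R$ rounds, and scales shrink by a factor of $C$ per level. The adversary's budget corresponds to mass $\theta$.

\textbf{Estimating scales.}
For a weight $\omega$, the subroutine $\Est(\omega)$ draws $\zeta_1,\dots,\zeta_{8L}$ independently from $\cN(0,H_\omega^{-1})$ and returns the function
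\[
\hat\rho(a)=2\Bigl(\frac1{8L}\sum_{k=1}^{8L}\ip{\zeta_k}a^2\Bigr)^{1/2}.
\]

\textbf{The lifted hinge loss.}
For $z\in\R^L$ write $\bar z=(z,e^{-L})\in\R^{L+1}$. Let $e_1$ denote the first standard basis vector, and define
\begin{equation}\label{eq:loss}
\ell(z)=\E\,\ip u{\bar z}_+^{\,1+1/L},\qquad u\sim\cN(-Le_1,\Id_{L+1}).
\end{equation}
Roughly, $\ell(z)$ is negligible when $z_1$ is positive and comparable to $|z|$, and it grows linearly when $z_1$ is negative. We apply it to $z=Wa$, where the $L$ rows of the matrix $W$ are the coupled copies of the weight vector.

\begin{figure}[t]
\begin{tcolorbox}
\begin{center}$\Res(j)$, run on a data measure $m$\end{center}
\begin{enumerate}
\item If $j=0$, let $\omega=g_0=0$. Otherwise run $\Res(j-1)$ independently $L$ times, and let $(\omega,g_0)$ be the sum of the $L$ returned pairs of weights.
\item Let $\hat\rho=\Est(\omega)$, and set
\[
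\tau=\mu\min\bigl\{1,\max\{C^{-j},\hat\rho\}\bigr\},\qquad g=g_0+1/\tau,\qquad U_0=\Sph .
\]
\item For $i=0,\dots,R-1$:
\begin{enumerate}
\item Let $b_i=2^{i-R}\,1_{U_i}/\tau$, and for $W\in\R^{L\times d}$ let
\[
F_i(W)=d\,|W|^2+\int\bigl[g(a)\,\ell(Wa)+b_i(a)\,\ell(Wa-\tau(a)e_1)\bigr]\,dm .
\]
\item Draw $\Xi\in\R^{L\times d}$ with independent $\cN(0,H_\omega)$ rows. Let $W_i$ minimize $F_i(W)-\ip\Xi W/A$, and let $w_i$ be the first row of $W_i$.
\item Let $V_i=\{a\in U_i:\ip{w_i}a\le\tau(a)/2\}$ and $\omega_i=\mu\,b_i\,1_{V_i}/\tau$.
\item Let $\hat\rho_i=\Est(\omega+\omega_i)$ and $U_{i+1}=\{a\in V_i:\mu\hat\rho_i(a)>\tau(a)/(4C)\}$.
\end{enumerate}
\item Return the pair of weights $(\omega+\sum_i\omega_i,\;g)$ and the vectors $w_0,\dots,w_{R-1}$.
\end{enumerate}
\tcblower
\begin{center}$\SRA$: \textsc{Stable Rescale and Average}\end{center}
\textbf{Input:} A sample $S=(x_1,y_1),\dots,(x_n,y_n)$ with $n\ge1/\eta$.\\
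\textbf{Output:} A halfspace.
\begin{enumerate}
\item Let $m_S$ give mass $\theta/(\eta n)$ to each $a(x_k,y_k)$, with multiplicity.
\item Output $h_{\bar w(m_S)}$, where $\bar w$ is the expectation defined in \eqref{eq:avg}.
\end{enumerate}
\end{tcolorbox}
\caption{The randomized procedure $\Res$ and the deterministic learner $\SRA$.}\label{fig:alg}
\end{figure}

\textbf{The average.}
Let $w_{j,i}$ be the vector $w_i$ returned by $\Res(j)$ on $m$, replaced by $0$ if its norm exceeds $L$. Define
\begin{equation}\label{eq:avg}
\bar w(m)=\sum_{j<J}C^j\sum_{i<R}\E\,w_{j,i}.
\end{equation}
This is a deterministic function of $m$. We have $\ip{\bar w(m)}a=P_m(a)-N_m(a)$, where
\[
P_m(a)=\sum_{j<J}C^j\sum_{i<R}\E\ip{w_{j,i}}a_+,\qquad N_m(a)=\sum_{j<J}C^j\sum_{i<R}\E\ip{w_{j,i}}a_- .
\]
Theorem~\ref{thm:main} follows from two properties of these functions, proved in Appendices~\ref{app:stab} and~\ref{app:dom}.

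\begin{proposition}[Stability]\label{prop:stab}
If $m,m'$ are data measures with $\|m-m'\|\le2\theta$, then for all $a\in\Sph$,
\[
P_{m'}(a)\le2P_m(a)+\delta\qquad\text{and}\qquad N_{m'}(a)\le2N_m(a)+\delta .
\]
\end{proposition}

\begin{proposition}[Positive parts dominate]\label{prop:dom}
Let $m$ be a data measure, and let $w^\star\in\Sph$ satisfy $\ip{w^\star}a\ge0$ on its support. Outside a set of $m$-mass $O(CL^2d)$, every $a$ with $\ip{w^\star}a\ge\gamma$ satisfies
\[
P_m(a)\ge\max\{32N_m(a),\,100\delta\}.
\]
\end{proposition}

\subsection{Certification}

Like a majority vote, the average comes with a certificate of stability. The certificate is valid on every sample, whether or not it is realizable.

\begin{proposition}\label{prop:cert}
Let $S$ be a sample and $a=a(x,y)$. If $P_{m_S}(a)>4N_{m_S}(a)+3\delta$, then $\SRA(S')(x)=y$ for every $S'\in B_\eta(S)$.
\end{proposition}

\begin{proof}
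We have $\|m_S-m_{S'}\|\le2\theta$. Applying Proposition~\ref{prop:stab} in both directions gives
\[
\ip{\bar w(m_{S'})}a\ge\tfrac12\bigl(P_{m_S}(a)-\delta\bigr)-2N_{m_S}(a)-\delta>0.\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:main} shows that its right-hand side also bounds the probability that the test example is not certified.

\section{Conclusion and Open Questions}

At inverse-polynomial margins, a single halfspace resists targeted poisoning almost as well as any classifier. The polynomial loss in the earlier bound came from treating halfspaces as voters, and it disappears when one uses the linear structure of their weight vectors. Three questions remain.

\begin{itemize}
\item \textbf{Removing the margin.} Is the proper rate nearly linear in $d$ for all realizable distributions? Even thresholds over an infinite domain cannot be learned privately \citep{ALMM}, which suggests that a different source of stability would be needed.
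\item \textbf{Removing the subpolynomial factor.} If the independent runs in our tree could share their ancestors, the overhead might drop to a power of $\lambda$.
\item \textbf{Efficiency.} Each step of $\Res$ draws Gaussians or minimizes a strongly convex function, but $\SRA$ takes an exact expectation. Can a deterministic polynomial-time learner achieve the same rate?
\end{itemize}

\newpage
\appendix
\section*{Supplementary Material}

\textbf{Conventions.}
Below, the constants in $O(\cdot)$ do not depend on $c_0$, so $L$ may be assumed larger than any of them. Put $M=e^{L/1000}$. Since $\lambda\le L/c_0$ and $J\ln L\le\ln L+\sqrt{\lambda\ln L}$, a large enough $c_0$ ensures
\[
J,R\le L/2\qquad\text{and}\qquad d,\ 1/\eta,\ A,\ C^J,\ 1/\mu\ \le\ M .
\]
We use without comment that any quantity of size $O(M^{100}e^{-L/2})$ is at most $\delta$, and that $M^{100}\delta\le1$.

A \emph{run} is an execution of $\Res(j)$ for some $j\le J$. Its recursive calls, including the top one, are its \emph{nodes}. At a node, $\omega,\tau,g$ denote the weights defined in steps 1 and 2. A run has at most $2L^J\le Q$ nodes and at most $Q$ rounds in total, and it draws at most $17LQ\le M^2$ Gaussian vectors. In every run, at every node,
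\begin{equation}\label{eq:crude}
M^{-2}\le\tau\le1,\qquad b_i\le1/\tau\le g\le M^3,\qquad\omega+\textstyle\sum_i\omega_i\le M^5,\qquad\rho_\omega\ge M^{-4}.
\end{equation}
The weights $\omega$ and $g$ of a node are at least those of each of its descendants.

\section{Proof of Theorem~\ref{thm:main} (Proper Learning -- Positive Result)}\label{app:main}

We derive the theorem from Propositions~\ref{prop:stab} and~\ref{prop:dom}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a separator $w^\star$ of $D$. Let $a_1,\dots,a_n$ encode $S\sim D^n$, and let $a=a_{n+1}$ encode the test example. Let $m$ give mass $\theta/(\eta n)$ to each of these $n+1$ points. Its total mass lies in $[\theta/\eta,2\theta/\eta]$, so $m$ is a data measure. Almost surely $\ip{w^\star}\cdot\ge0$ on its support. Since $\eta n\ge1$, we have $\|m-m_S\|\le\theta$.

Let $B(m)$ be the set of points of margin at least $\gamma$ at which the inequality of Proposition~\ref{prop:dom} fails. Conditioned on $m$, the point $a$ has law $m/m(\Sph)$, by exchangeability. Hence
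\[
\Pr[a\in B(m)]=O(CL^2d)\cdot\eta/\theta .
\]
Suppose that $\ip{w^\star}a\ge\gamma$ and $a\notin B(m)$. By Proposition~\ref{prop:stab},
\[
P_{m_S}(a)-4N_{m_S}(a)\ge\tfrac12\bigl(P_m(a)-\delta\bigr)-8N_m(a)-4\delta\ge\tfrac14P_m(a)-5\delta>3\delta .
\]
By Proposition~\ref{prop:cert}, no attack succeeds. Taking the infimum over $w^\star$, the risk is at most $\mar_D(\gamma)+O(CL^2/\theta)\,d\eta$. Finally, by the choice of $J$,
\[
CL^2/\theta=1024\,(d/\gamma)^{3/J}L^{3J+46}\le1024\,L^{49}\exp\Bigl(6\sqrt{\ln(d/\gamma)\ln L}\Bigr).
\]
Since $L=\lceil c_0\lambda\rceil$ and $\lambda\ge2$, the stated bound follows for a suitable $c$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stab} (Stability)}\label{app:stab}

We begin with the properties of the loss. The first two are used here, and the last three in Appendix~\ref{app:dom}.

\begin{lemma}[The lifted hinge loss]\label{lem:loss}
The function $\ell$ in \eqref{eq:loss} is smooth and nonnegative. Writing $\alpha=1/L$, the following hold for all $z\in\R^L$.
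\begin{enumerate}
\item[(i)] $\nabla^2\ell(z)$ is positive definite, with condition number at most $\kappa:=(21L^4)^2$.
\item[(ii)] $\ell(z)=O(L)|\bar z|^{1+\alpha}$, $\;|\nabla\ell(z)|=O(L)|\bar z|^\alpha$, and $\nabla^2\ell(z)\preceq O(L^2)|\bar z|^{\alpha-1}\Id$.
\item[(iii)] For every $k\le L$, $\;(Lz_1)_-+(z_k+Lz_1)_-=O(\ell(z)+e^{-L})$.
\item[(iv)] If $|z|\le e^L$ then $-\partial_1\ell(z)\ge-e^{-L}$. If moreover $z_1\le-e^{-L}$, then $-\partial_1\ell(z)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ip u{\bar z}\sim\cN(-Lz_1,|\bar z|^2)$ and $\bar z\ne0$, so $\ell$ is smooth.

(i) and (ii). The first two bounds in (ii) follow from $\E|u|^2\le4L^2$. Let $\hat z=\bar z/|\bar z|$ and $X=\ip u{\hat z}$, so that $X\sim\cN(\nu,1)$ with $|\nu|\le L$. Let $Z=\E[X^{\alpha-1}1_{X>0}]\le1+1/\alpha$. Let $\widetilde\E$ denote expectation after reweighting the law of $u$ by $X^{\alpha-1}1_{X>0}/Z$. Then $\nabla^2\ell(z)$ is a principal submatrix of
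\[
\alpha(1+\alpha)Z\,|\bar z|^{\alpha-1}\;\widetilde\E[uu^\top].
\]
It therefore suffices to show that $s:=(\widetilde\E\ip uv^2)^{1/2}$ lies in $[1/(7L^3),3L]$ for every unit vector $v$.

Integration by parts gives $\E[X_+^\alpha(X-\nu)]=\alpha Z$, that is, $\widetilde\E X^2=\alpha+\nu\widetilde\E X$. Thus $\sigma=(\widetilde\E X^2)^{1/2}$ satisfies $|\sigma^2-\alpha|\le L\sigma$. This implies $\sigma\le L+1$, and then $\sigma\ge\alpha/(\sigma+L)\ge1/(3L^2)$.

Write $v=v_0\hat z+v_\perp$ with $v_\perp\perp\hat z$. Under the reweighted law,
\[
\ip uv=v_0X-L\ip{e_1}{v_\perp}+|v_\perp|\,G,
\]
where $G$ is a standard Gaussian independent of $X$. Hence $s\le3L$, $s\ge|v_\perp|$, and $s\ge|v_0|\sigma-L|v_\perp|$. The last two inequalities give $1\le|v_0|+|v_\perp|\le(L+1)s/\sigma+s\le7L^3s$.

(iii) Every real $t$ satisfies $t_+\le e\,t_+^{1+\alpha}+e^{-L}$. So $\Gamma:=\E\ip u{\bar z}_+\le e\,\ell(z)+e^{-L}$. Jensen's inequality gives $(Lz_1)_-\le\Gamma$. If $z_k+Lz_1<0$, then the mean $-Lz_1$ is at least $-|\bar z|$, and so $\Gamma\ge|\bar z|\,\E(G-1)_+\ge|z|/13$. In that case $(z_k+Lz_1)_-\le|z|+(Lz_1)_-\le14\Gamma$.

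(iv) We have $-\partial_1\ell(z)=(1+\alpha)\E[-u_1\ip u{\bar z}_+^\alpha]$ and $|\bar z|^\alpha=O(1)$. The event $u_1>-L/2$ has probability at most $e^{-L^2/8}$. By Cauchy--Schwarz it contributes at most $e^{-L}$ in absolute value. Off this event the integrand is nonnegative. If $z_1\le-e^{-L}$, then $\ip u{\bar z}\ge e^{-L}$ with probability at least $1/2$. The integrand is then at least $L/(2e)$ with probability at least $1/3$.
\end{proof}

The next lemma bounds the effect that one data point can have on the density of a minimizer. Its second estimate replaces the smoothness assumption in the usual analysis of objective perturbation.

\begin{lemma}[Influence of one point]\label{lem:jacobian}
Consider one execution of step 3(b), conditioned on everything that precedes it. Write $F=F_i$, $W=W_i$ and $H=H_\omega$. Fix any $a\in\Sph$ and $t\in[0,1]$, and let $\psi(V)=\ell(Va-te_1)$ for $V\in\R^{L\times d}$. Then
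\[
\bigl\|\ip{\Xi H^{-1}}{\nabla\psi(W)}\bigr\|_L=O(L^2)\,\rho_\omega(a),\qquad
\bigl\|\tr\bigl(\nabla^2F(W)^{-1}\nabla^2\psi(W)\bigr)\bigr\|_L=O(AL^{18})\,\rho_\omega(a).
\]
\end{lemma}

\begin{proof}
Put $\rho=\rho_\omega(a)$ and $z=Wa-te_1$. Since $F$ is smooth and $\nabla^2F\succeq2d\,\Id$, the map $\nabla F$ is a diffeomorphism, and $W=(\nabla F)^{-1}(\Xi/A)$.

\emph{The gradient term.} This term equals $\ip{\Xi H^{-1}a}{\nabla\ell(z)}$. The vector $\Xi H^{-1}a$ has law $\cN(0,\rho^2\Id_L)$, so its length has $2L$-norm $O(\sqrt L)\rho$. Strong convexity gives $|W|\le|\nabla F(0)|+|\Xi|$, and hence $\E|\bar z|^2\le M^{100}$ by \eqref{eq:crude}. By Lemma~\ref{lem:loss}(ii), the $2L$-norm of $|\nabla\ell(z)|$ is $O(L)(\E|\bar z|^2)^{1/(2L)}=O(L)$. H\"older's inequality gives the first bound.

\emph{The Hessian term.} Let $T$ be the linear map $V\mapsto Va$, and let
\[
B=T\,\nabla^2F(W)^{-1}\,T^*\in\R^{L\times L}.
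\]
The quantity to be bounded is $X=\tr(B\,\nabla^2\ell(z))\ge0$.

We first show that $B$ is well conditioned. The Hessian $\nabla^2F(W)$ is $2d\,\Id$ plus a nonnegative combination of matrices $\nabla^2\ell(z')\otimes a'a'^\top$. Replace each $\nabla^2\ell(z')$ by its least eigenvalue times $\Id_L$. By Lemma~\ref{lem:loss}(i), this produces a positive definite $d\times d$ matrix $K$ with
\[
\Id_L\otimes K\preceq\nabla^2F(W)\preceq\kappa\,\Id_L\otimes K .
\]
So all eigenvalues of $B$ lie between $a^\top K^{-1}a/\kappa$ and $a^\top K^{-1}a$. Both $B$ and $\nabla^2\ell(z)$ thus have condition number at most $\kappa$, and
\begin{equation}\label{eq:tracedet}
X\le L\kappa^2\det\bigl(\nabla^2\ell(z)\,B\bigr)^{1/L}.
\end{equation}

Now write $\Xi=\vartheta a^\top+\Xi_\perp$, where $\vartheta=\Xi H^{-1}a/\rho^2$. Then $\vartheta\sim\cN(0,\rho^{-2}\Id_L)$, so its density is at most $\rho^L$. It is uncorrelated with $\Xi_\perp$, and hence independent of it. Fix $\Xi_\perp$. The map $\vartheta\mapsto z$ has Jacobian matrix $B/A$, which is everywhere positive definite, so this map is injective. The map $z\mapsto\nabla\ell(z)$ is injective for the same reason. Their composition has Jacobian matrix $\nabla^2\ell(z)B/A$. On the set where $|z|\le e^L$, it takes values in a ball of radius $O(L)$. By the change of variables formula,
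\[
\E\Bigl[\det\bigl(\nabla^2\ell(z)B/A\bigr)\,1_{|z|\le e^L}\Bigm|\Xi_\perp\Bigr]\le\rho^L\cdot O(L)^L .
\]
With \eqref{eq:tracedet}, this gives $\|X1_{|z|\le e^L}\|_L=O(AL^2\kappa^2)\rho=O(AL^{18})\rho$.

If $|z|>e^L$, then $B\preceq\Id$, Lemma~\ref{lem:loss}(ii) and \eqref{eq:crude} give $X=O(L^3e^{-L})\le\rho$.
\end{proof}

The \emph{transcript} of a run is the list of all vectors $\zeta_k$ drawn by $\Est$ and all minimizers $W_i$, in order of execution. It does not include the noise matrices $\Xi$. Every weight and every set in Figure~\ref{fig:alg} is defined on all of $\Sph$ and is a function of the preceding part of the transcript alone. In particular, for a fixed transcript these objects do not depend on $m$.

\begin{lemma}[Privacy of the transcript]\label{lem:privacy}
Let $\|m-m'\|\le2\theta$, and let $f$ be a measurable function of the transcript of a run, with values in $[0,1]$. Then $\E_{m'}f\le2\E_mf+e^{-L}$.
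\end{lemma}

\begin{proof}
Let $\Delta=m'-m$ and $m_s=m+s\Delta$ for $s\in[0,1]$. Each $m_s$ is a data measure. Let $p_s$ be the density of the transcript under $m_s$. It is a product of positive conditional densities, each of which is smooth in $s$ for a fixed transcript. We claim that, under $p_s$,
\begin{equation}\label{eq:score}
\|\partial_s\ln p_s\|_L\le1/4 .
\end{equation}
We bound the contribution of each entry of the transcript, first conditionally on the earlier entries.

\emph{An entry $\zeta\sim\cN(0,H_{\omega'}^{-1})$}, where $\omega'$ is $\omega$ or $\omega+\omega_i$. The derivative of its log-density is
\[
\frac12\int\omega'(a)\bigl(\rho_{\omega'}(a)^2-\ip\zeta a^2\bigr)\,d\Delta .
\]
Since $\ip\zeta a\sim\cN(0,\rho_{\omega'}(a)^2)$, Minkowski's inequality bounds the conditional $L$-norm by $O(L)\int\omega'\rho_{\omega'}^2\,d|\Delta|$.

\emph{An entry $W=W_i$.} Its density is the Gaussian density of $\Xi$, evaluated at $A\nabla F_i(W)$, times $\det(A\nabla^2F_i(W))$. Let $\xi_1,\dots,\xi_L$ be the rows of $\Xi=A\nabla F_i(W)$, and let
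\[
\dot F(W)=\int\bigl[g\,\ell(Wa)+b_i\,\ell(Wa-\tau e_1)\bigr]\,d\Delta .
\]
The derivative of the log-density is
\[
\frac12\sum_{k=1}^L\int\omega\bigl(\ip{H_\omega^{-1}\xi_k}a^2-\rho_\omega^2\bigr)\,d\Delta
\;-\;A\ip{\Xi H_\omega^{-1}}{\nabla\dot F(W)}
\;+\;\tr\bigl(\nabla^2F_i(W)^{-1}\nabla^2\dot F(W)\bigr).
\]
The first term is treated as before. The other two are linear in $\dot F$, so Lemma~\ref{lem:jacobian} applies to each atom of $\Delta$. Using $b_i\le g$, the conditional $L$-norm is $O(AL^{18})\int(\omega\rho_\omega^2+g\rho_\omega)\,d|\Delta|$.

\emph{Removing the conditioning.} Fix $a$. For a node $\nu$, let $Y_\nu=\mu\rho_\omega(a)/\tau(a)$, evaluated with the weights of that node. Then $Y_\nu\le\max\{1,\rho_\omega(a)/\hat\rho(a)\}$. Given $\omega$, the ratio $\hat\rho(a)^2/\rho_\omega(a)^2$ is distributed as $\chi^2_{8L}/(2L)$. Moreover $\E(\chi^2_{8L})^{-L}=\prod_{k=1}^L(8L-2k)^{-1}\le(6L)^{-L}$. Therefore $\|Y_\nu^2\|_L\le2$.

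At a given node, $g$ is a sum of at most $Q$ terms $1/\tau$. Likewise $\omega'$ is a sum of at most $Q$ terms, each bounded by some $\mu/\tau^2$. Each of these terms belongs to a node $\nu$ of its subtree, and the weight $\omega$ of $\nu$ is at most the current one. So each term contributes at most $Y_\nu/\mu$ to $g\rho_\omega$, or at most $Y_\nu^2/\mu$ to $\omega'\rho_{\omega'}^2$. Consequently
\[
\|g(a)\rho_\omega(a)\|_L\le2Q/\mu,\qquad\|\omega'(a)\rho_{\omega'}(a)^2\|_L\le2Q/\mu .
\]
The transcript has $O(LQ)$ entries, so $\|\partial_s\ln p_s\|_L=O(AL^{19}Q^2/\mu)\cdot\theta=O(1/L)$. This proves \eqref{eq:score}.

Let $\phi(s)=\E_{m_s}f$. By \eqref{eq:score} and Fubini's theorem, $\phi$ is absolutely continuous, with $\phi'=\E_{m_s}[f\,\partial_s\ln p_s]$ almost everywhere. H\"older's inequality gives
\[
|\phi'|\le\tfrac14\phi^{1-1/L}\le\tfrac e4\bigl(\phi+e^{-L}\bigr).
\]
Hence $\phi(1)+e^{-L}\le e^{e/4}(\phi(0)+e^{-L})$, and $e^{e/4}<2$.
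\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Apply Lemma~\ref{lem:privacy} to $f=\ip{w_{j,i}}a_\pm/L$, multiply by $LC^j$, and sum over $j<J$ and $i<R$. The additive errors total at most $JRLC^Je^{-L}\le\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dom} (Positive Parts Dominate)}\label{app:dom}

Fix $m$ and $w^\star$ as in the proposition.

\begin{definition}[Regular points and good runs]
A point $a\in\Sph$ is \emph{regular} in a run if
\begin{itemize}
\item every call $\Est(\omega')$ returns a function whose value at $a$ lies in $[\rho_{\omega'}(a),4\rho_{\omega'}(a)]$, and
\item every noise row $\xi\sim\cN(0,H_\omega)$ satisfies $|\ip{H_\omega^{-1}\xi}a|\le L\rho_\omega(a)$.
\end{itemize}
A run is \emph{good} if the irregular points have $m$-mass at most $e^{-L/2}$, and every noise row satisfies $|H_\omega^{-1}\xi|\le Ld$.
\end{definition}

Note that $H_\omega^{-1}\xi\sim\cN(0,H_\omega^{-1})$ and $H_\omega^{-1}\preceq\Id$. By Gaussian and $\chi^2$ tail bounds, the requirement on any one call or any one row fails with probability at most $e^{-L}$. So a fixed point is irregular with probability at most $M^2e^{-L}$. By Markov's inequality, a run is good with probability at least $1-\delta$. At a node of height $j$, every regular point satisfies
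\begin{equation}\label{eq:tau}
\mu\rho_\omega(a)\le\tau(a)\le\max\{\mu C^{-j},\,4\mu\rho_\omega(a)\}.
\end{equation}

At each node define, for $v\in\R^d$,
\[
\Phi(v)=d\,|v|+\int g(a)\ip va_-\,dm .
\]
The main invariant, part (b) below, says that a short vector with small weighted violations is also small on the points that define $H_\omega$. This is what limits the effect of the noise.

\begin{lemma}[Performance of a good run]\label{lem:good}
In a good run the following hold at every node.
\begin{enumerate}
\item[(a)] $2^{i-R}m(U_i)\le d$ for $0\le i\le R$.
\item[(b)] $\int\omega\rho_\omega|\ip va|\,dm\le QL^2\Phi(v)$ for all $v\in\R^d$.
\item[(c)] $|W_i|^2=O(L)$ and $\int\ip{w_i}a_-/\tau(a)\,dm=O(d)$ for all $i<R$.
\item[(d)] $\int\omega_i\rho_\omega|\ip va|\,dm\le L^2\Phi(v)$ for all $i<R$ and $v\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $i=0$ we have $2^{-R}m(\Sph)\le1$. A regular point of $U_{i+1}$ satisfies $\rho_{\omega+\omega_i}\ge\hat\rho_i/4>\tau/(16C\mu)$ and $\omega_i=\mu2^{i-R}/\tau^2$. By the choice of $\mu$, it therefore satisfies $\omega_i\rho_{\omega+\omega_i}^2\ge4\cdot2^{i-R}$. On the other hand,
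\[
\int\omega_i\rho_{\omega+\omega_i}^2\,dm=\tr\Bigl(H_{\omega+\omega_i}^{-1}\int\omega_i\,aa^\top dm\Bigr)\le d .
\]
Hence $2^{i+1-R}m(U_{i+1})\le d/2+e^{-L/2}\le d$.

We prove (b), (c) and (d) together, by induction on the height of the node.

(b) The weight $\omega$ is the sum of at most $Q$ weights $\omega_i$ created at proper descendants (there are none at height $0$). At each of these descendants, $\rho_\omega$ is at least its value at the current node, and $\Phi$ is at most its value at the current node. Summing (d) over the descendants gives (b).

(c) Let $\xi$ be a noise row and $\zeta=H_\omega^{-1}\xi$. Then $\ip\xi v=\ip\zeta v+\int\omega\ip\zeta a\ip va\,dm$. Irregular points contribute at most $\delta|v|$ to this integral. By (b), for all $v$,
\begin{equation}\label{eq:noise}
|\ip\xi v|\le Ld|v|+L\int\omega\rho_\omega|\ip va|\,dm+\delta|v|\le2QL^3\Phi(v).
\end{equation}
Let $W$ be any matrix, with rows $v_1,\dots,v_L$. Write $v_k=(v_k+Lv_1)-Lv_1$. Apply \eqref{eq:noise} to both parts, and then Lemma~\ref{lem:loss}(iii) to $z=Wa$:
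\[
\ip\Xi W\le2QL^3\sum_{k=1}^L\bigl[\Phi(v_k+Lv_1)+\Phi(Lv_1)\bigr]
\le O(QL^5)\Bigl(d|W|+\int g\,\ell(Wa)\,dm+1\Bigr).
\]
Since $A=QL^6$ and $|W|\le|W|^2+1$, we get $\ip\Xi W/A\le\frac12F_i(W)+d$. Comparing the minimizer $W_i$ with the zero matrix now gives $F_i(W_i)\le2F_i(0)+2d$. By Lemma~\ref{lem:loss}(ii), \eqref{eq:crude} and (a),
\[
F_i(0)\le\delta+O(L)\int b_i\tau\,dm=\delta+O(L)\,2^{i-R}m(U_i)=O(Ld).
\]
So $F_i(W_i)=O(Ld)$. This gives $|W_i|^2=O(L)$ and $\int g\,\ell(W_ia)\,dm=O(Ld)$. By Lemma~\ref{lem:loss}(iii), $\int g\ip{w_i}a_-\,dm=O(d)$, and $g\ge1/\tau$.

(d) The first row of the optimality condition $\nabla F_i(W_i)=\Xi/A$ reads
\[
\int f(a)\,a\,dm=2d\,w_i-\xi_1/A,\qquad f(a):=-g(a)\,\partial_1\ell(W_ia)-b_i(a)\,\partial_1\ell(W_ia-\tau(a)e_1),
\]
where $\xi_1$ is the first row of $\Xi$. By (c) and \eqref{eq:noise}, it follows that $\int f\ip va\,dm\le O(L)\Phi(v)$.

For $a\in V_i$, the first coordinate of $W_ia-\tau(a)e_1$ is at most $-\tau(a)/2\le-e^{-L}$. So Lemma~\ref{lem:loss}(ii) and (iv) give, on all of $\Sph$,
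\[
b_i1_{V_i}-2e^{-L}g\le f\le O(L)\,g .
\]
Therefore
\[
\int_{V_i}b_i\ip va_+\,dm\le\int f\ip va_+\,dm+\delta|v|
=\int f\ip va\,dm+\int f\ip va_-\,dm+\delta|v|\le O(L)\Phi(v).
\]
Also $\int_{V_i}b_i\ip va_-\,dm\le\Phi(v)$, because $b_i\le g$. At regular points, \eqref{eq:tau} gives $\omega_i\rho_\omega\le b_i1_{V_i}$. Irregular points contribute at most $\delta|v|$. The integral in (d) is thus at most $O(L)\Phi(v)\le L^2\Phi(v)$.
\end{proof}

In particular $|w_i|\le L$ in a good run, so the truncation in the definition of $w_{j,i}$ has no effect there. The next lemma is the only one that uses the separator.

\begin{lemma}[Scales cannot become too small]\label{lem:floor}
In a good run, at every node, every regular point with $\ip{w^\star}a\ge\gamma$ satisfies $\tau(a)>\mu C^{-J}$.
\end{lemma}

\begin{proof}
Let $\beta=\ip{w^\star}{H_\omega w^\star}^{1/2}\ge1$. By Cauchy--Schwarz, $|\ip{w^\star}a|\le\beta\rho_\omega(a)$ for all $a$. Since $\Phi(w^\star)=d$, Lemma~\ref{lem:good}(b) gives
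\[
\beta^2=1+\int\omega\ip{w^\star}a^2\,dm\le1+\beta\int\omega\rho_\omega|\ip{w^\star}a|\,dm\le1+\beta QL^2d .
\]
So $\beta\le2L^{J+3}d$. For a point of margin at least $\gamma$ we get $\rho_\omega(a)\ge\gamma/(2L^{J+3}d)>\gamma/(L^{5J}d)=C^{-J}$. Now apply \eqref{eq:tau}.
\end{proof}

We next bound the random scales from above by deterministic ones. Let $\tau_j$ denote the scale $\tau$ at the top node of $\Res(j)$. Put
\[
P_j(a)=\sum_{i<R}\E\ip{w_{j,i}}a_+,\qquad N_j(a)=\sum_{i<R}\E\ip{w_{j,i}}a_-,
\]
and define
\[
s_0(a)=\mu,\qquad s_{j+1}(a)=\max\{s_j(a)/C,\ 128P_j(a)\}.
\]
Note that $s_j\ge\mu C^{-j}$. Call a point $a$ \emph{hard} if, for some $j<J$, it belongs to the set $U_R$ of the top node of $\Res(j)$ with probability greater than $1/16$. By Lemma~\ref{lem:good}(a), $\E\,m(U_R)\le d+\delta/\eta\le2d$. So the hard points have $m$-mass at most $32Jd$.

\begin{lemma}[Scales are rarely large]\label{lem:ceiling}
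If $a$ is not hard, then $\Pr[\tau_j(a)>s_j(a)]\le\delta$ for all $0\le j\le J$.
\end{lemma}

\begin{proof}
We use induction on $j$. At height $0$ we have $\tau_0=\mu$. Assume the claim for some $j<J$, and consider a run of $\Res(j+1)$. Call one of its $L$ recursive calls \emph{helpful} if that call is a good run and its top node satisfies
\[
\tau(a)\le s_j(a),\qquad a\notin U_R,\qquad\sum_{i<R}\ip{w_i}a_+\le16P_j(a).
\]
By the induction hypothesis, the definition of hardness and Markov's inequality, a call fails to be helpful with probability at most $2\delta+1/16+1/16\le1/e$. The calls are independent. So with probability at least $1-e^{-L}-M^2e^{-L}\ge1-\delta$, some call is helpful and $a$ is regular in the whole run.

Assume this event. Let $\omega^+$ be the weight formed in step 1 of $\Res(j+1)$, and let all other symbols refer to the top node of the helpful call. By \eqref{eq:tau}, it suffices to show that $4\mu\rho_{\omega^+}(a)\le s_{j+1}(a)$. Since $a\notin U_R$, there is an $i<R$ with $a\in U_i\setminus U_{i+1}$, and $\omega^+\ge\omega+\omega_i$. There are two cases.
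\begin{itemize}
\item If $a\notin V_i$, then $4\mu\rho_{\omega^+}(a)\le4\mu\rho_\omega(a)\le4\tau(a)<8\ip{w_i}a\le128P_j(a)$.
\item If $a\in V_i$, then $4\mu\rho_{\omega^+}(a)\le4\mu\rho_{\omega+\omega_i}(a)\le4\mu\hat\rho_i(a)\le\tau(a)/C\le s_j(a)/C$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
\emph{The negative parts.} Let $j<J$, and suppose that $a$ is not hard. With probability at least $1-2\delta$, the run of $\Res(j)$ is good and $\tau_j(a)\le s_j(a)$. Since $|w_{j,i}|\le L$ and $s_j\ge M^{-2}$,
\[
\frac{N_j(a)}{s_j(a)}\le\E\Bigl[1_{\text{good}}\sum_{i<R}\frac{\ip{w_{j,i}}a_-}{\tau_j(a)}\Bigr]+2\delta RLM^2 .
\]
By Lemma~\ref{lem:good}(c), the integral of the right-hand side against $m$ is $O(Rd)$. Sum over $j$ and apply Markov's inequality. Outside a set of mass $32Jd+O(CJRd)=O(CL^2d)$, the point $a$ is not hard and satisfies
\begin{equation}\label{eq:neg}
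\sum_{j<J}\frac{N_j(a)}{s_j(a)}\le\frac1{4096\,C}.
\end{equation}

\emph{The positive parts.} Fix such a point with $\ip{w^\star}a\ge\gamma$. With positive probability, a run of $\Res(J)$ is good, has $a$ as a regular point, and satisfies $\tau_J(a)\le s_J(a)$. So Lemma~\ref{lem:floor} implies $C^Js_J(a)>\mu$. The sequence $C^js_j(a)$ is nondecreasing, and unrolling its definition gives
\[
C^Js_J(a)=\max\Bigl\{\mu,\ \max_{j<J}128\,C^{j+1}P_j(a)\Bigr\}.
\]
The maximum is therefore attained by the second entry, and
\[
\mu<C^Js_J(a)\le128\,C\,P_m(a).
\]
In particular $P_m(a)\ge\mu/(128C)\ge100\delta$. Finally, by \eqref{eq:neg},
\[
N_m(a)=\sum_{j<J}C^js_j(a)\cdot\frac{N_j(a)}{s_j(a)}\le\frac{128\,C\,P_m(a)}{4096\,C}=\frac{P_m(a)}{32}.\qedhere
\]
\end{proof}

\section{Proofs of Proposition~\ref{prop:lower} (Impossibility Result) and Corollary~\ref{cor:main}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
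Let $r=\min\{d-1,\lfloor1/\eta\rfloor\}$. Put probability $\eta/2$ on each of the first $r$ standard basis vectors of $\R^{d-1}$, and the remaining probability on the origin. Label the origin by $1$, and the basis vectors by independent fair bits. Every such labeling is realized by a vector $w$ with last coordinate $1$ and all other coordinates in $\{0,-2\}$. This vector satisfies $|\ip w{(x,1)}|=1$ on the support and $|w|\le2\sqrt d$. So the margin is at least $1/(3\sqrt d)$.

The test point is a basis vector with probability $r\eta/2$. Given this, it occurs at most $\eta n$ times in the sample with probability at least $1/2$, by Markov's inequality. The adversary then replaces these occurrences by the example $(0,1)$. The resulting sample is independent of the test label, so the learner errs with probability $1/2$. Hence some labeling gives risk at least $r\eta/8\ge\min\{d\eta,1\}/16$.
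\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
When $1/\gamma$ and $1/\eta$ are polynomial in $d$, the overhead in Theorem~\ref{thm:main} is $\exp(O_k(\sqrt{\ln d\,\ln\ln d}))=d^{o(1)}$. Together with Proposition~\ref{prop:lower}, this proves the first item.

For the second item, add $1/2$ to the last coordinate of the integer target $w$. This changes no label and ensures $|\ip w{(x,1)}|\ge1/2$ on the cube. The margin is then at least $d^{-k-1}/4$.

For the third item, take $\gamma=\eta^2$. For a fixed $a\in\Sph$ and a uniformly random $w^\star\in\Sph$, we have $\Pr[|\ip{w^\star}a|<\gamma]\le\gamma\sqrt d$. By Fubini's theorem and Markov's inequality, all but an $\eta$ fraction of the targets give $\mar_D(\gamma)\le\eta\sqrt d$. For this $\gamma$, the overhead in Theorem~\ref{thm:main} is $(d/\eta)^{o(1)}$.
\end{proof}

\end{document}
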